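# Classification of Speciation Transitions in Diffusion Models beyond Finite Correlation Length

Claude

*Autonomous unpublished manuscript*

## Abstract

During the backward process of a diffusion model, trajectories commit to data classes at the so-called speciation times. Achilli, Benedetti, Biroli and Mézard computed these times from a Gaussian approximation of each noised class, intended for classes with finite correlation length. Here we determine the limiting law of the transition with no assumption on correlations. Whenever the noised classes remain contiguous to a reference measure satisfying a Poincaré inequality, Bayes attribution converges along subsequences to that of a model in which each class emits a random order parameter. Its coordinates relax at integer rates in independent Ornstein–Uhlenbeck noise, and every such model occurs. For subgaussian and ferromagnetic classes we obtain a necessary and sufficient condition for Gaussian free-entropy fluctuations. The predicted speciation times follow, with their constants, for all weakly mixing subgaussian fields. We then treat mixtures of Ising models on $\mathbb Z^d$ up to and including the critical temperature. At criticality the prediction is exact for $d\ge5$ and acquires a diverging correction for $d=3,4$. For $d=2$ the time is $\frac7{16}\log N$ and the law is not Gaussian.

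## 1 Introduction

A diffusion model samples a law $P$ on $\mathbb R^N$ by reversing the forward process
$$dx_t=-x_t\,dt+\sqrt2\,dW_t,\qquad x_0=a\sim P. \tag{1}$$
With the exact score, a backward trajectory is a forward trajectory read in reverse. If $P$ is a mixture of classes, the trajectory starts with no information on its final class and acquires it during a time window. This is the speciation transition [2, 3].

Achilli, Benedetti, Biroli and Mézard [1] place the speciation of classes $r$ and $s$ at the time when their mean free-entropy difference equals $K$ standard deviations. They replace each noised class by a Gaussian. Writing $\mu_r$ and $C_r$ for the mean and covariance of class $r$, they find
$$t_{rs}=\tfrac12\log N-\tfrac12\log(4/a_{rs})-\log K,\qquad a_{rs}=|\mu_r-\mu_s|^2/N, \tag{2}$$
and, when the means agree,
$$t_{rs}=\tfrac14\log N-\tfrac14\log(8/C_{rs})-\tfrac12\log K,\qquad C_{rs}=\|C_r-C_s\|_F^2/N. \tag{3}$$
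An entropic version of this analysis appears in [4]. Non-asymptotic bounds on the window are proved in [5, 6]. A cascade of speciations in a glassy landscape is studied in [7] by methods of statistical physics.

The derivation of (2) and (3) does not control the error of the Gaussian approximation, and [1] limits its scope to finite correlation lengths. This leaves two questions: when exactly is the transition Gaussian, and what replaces it otherwise? We prove the following.

- **The possible laws** (Theorem 1). We classify all limits of transitions that are gradual relative to a Poincaré reference. The classes need no moments, concentration or decay of correlations. The Gaussian law is the case of a deterministic order parameter.
- **The range of the Gaussian law** (Theorem 4, Corollary 5). For subgaussian and ferromagnetic classes, it holds if and only if linear and quadratic forms are self-averaging. For stationary subgaussian fields, weak mixing with no rate implies (2) and (3).
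- **Critical classes** (Theorem 6). We locate the speciation time of Ising mixtures in every dimension, at all temperatures where the magnetization vanishes.

Several ingredients are borrowed. The decomposition of Gaussian polynomials into asymptotically Gaussian pieces (Lemma A.1) goes back to De and Servedio [8]. Asymptotic forms are in [9, 10, 11], and the form with ultrafilters is that of Jones [11]. The polynomials in Lemma A.2(i) adapt the adjusted polynomials of [12]. We also use Le Cam's theory of contiguity [13] and a classical entrance-law argument [14]. Bounding posterior covariances by the inequality of Ding, Song and Sun [16] follows [17].

In $d=2$, the scale behind the exponent $7/16$ is known from the random-field Ising model. There Caravenna, Sun and Zygouras [25] proved convergence of the partition function with plus boundary conditions; see [26] for planted versions.

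## 2 Bayes attribution and graded models

Let $P=\sum_{r=1}^Rw_rP_r$, with $R$ and the weights $w_r>0$ fixed. Choose times $t_N\to\infty$ and put $\lambda_N=e^{-2t_N}$. We parametrize the window around $t_N$ by
$$t(\tau)=\tfrac12\log\big(1+e^{2(t_N+\tau)}\big)=t_N+\tau+o(1),\qquad\tau\in\mathbb R .$$
Solving (1) gives
$$y_\tau:=\frac{x_{t(\tau)}}{\sqrt{1-e^{-2t(\tau)}}}=e^{-\tau}b+z_\tau,\qquad b=\sqrt{\lambda_N}\,a. \tag{4}$$
Here $z$ is independent of $b$ and is a stationary Ornstein–Uhlenbeck process with covariance $e^{-|\tau-\tau'|}\mathbb I$. Let $P_{r,\tau}$ be the law of $y_\tau$ when $a\sim P_r$.

**Speciation time.** The Bayes classifier between $r$ and $s$ with equal priors has error
$$\mathrm{err}_{rs}(t(\tau))=\tfrac12\big(1-\mathrm{TV}(P_{r,\tau},P_{s,\tau})\big),$$
which is nondecreasing in time. With $\Phi$ the standard normal distribution function and $K>0$, set
$$t_{rs}(K)=\inf\{t:\mathrm{err}_{rs}(t)\ge\Phi(-K)\}.$$
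When the log-likelihood ratio is normal, this is exactly the criterion of [1].

**Reference measure.** We compare the classes with a law $Q$ on $\mathbb R^N$ such that
$$\mathrm{Var}_Qf\le\kappa_N\,E_Q|\nabla f|^2\ \text{ for all smooth }f\in L^2(Q),\qquad\lambda_N\kappa_N\to0. \tag{R}$$
It may be one of the classes. It may also be a point mass, in which case $Q_\tau$ is white noise. Put $L_{r,\tau}=(dP_{r,\tau}/dQ_\tau)(y_\tau)$, so that the Bayes attribution is
$$P(s\mid y_\tau)=\frac{w_sL_{s,\tau}}{\sum_cw_cL_{c,\tau}}.$$

We call class $r$ *gradual* if $P_{r,\tau}$ is contiguous to $Q_\tau$ for every fixed $\tau$. This means that $Q_\tau(B_N)\to0$ implies $P_{r,\tau}(B_N)\to0$, so no finite shift of time reveals the class with certainty. Equivalently, $L_{r,\tau}$ is uniformly integrable under $Q$.

**Graded models.** Let $I$ be a countable set with integer *rates* $k_i\ge1$. Let $Z_i$ be independent centered Gaussian processes with covariance $e^{-k_i|\tau-\tau'|}$. Write $\gamma$ for the law of $Z(\tau)$ on $\mathbb R^I$ and $\mathcal T_h$ for the Markov semigroup of $Z$. Given a law $\nu$ on $\mathbb R^I$, draw an *order parameter* $\theta\sim\nu$ independently of $Z$ and set
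$$X_i(\tau)=e^{-k_i\tau}\theta_i+Z_i(\tau). \tag{5}$$
We call $\nu$ *admissible* if $X(\tau)$ has a density $\ell^\nu_\tau$ with respect to $\gamma$ for every $\tau$.

Convergence of processes always refers to finite-dimensional distributions. Positive constants count as log-normal variables.

## 3 General law of speciation

**Theorem 1.** *Assume (R), and let the classes be arbitrary probability measures. Every subsequence has a further subsequence along which there are rates $(k_i)_{i\in I}$ and polynomials $X_i^N(\tau)$ in $y_\tau$, of degree at most $k_i$, satisfying (a)–(c).*

*(a) There are a countable set $\mathcal E\subset\mathbb R$ and functions $\ell_{r,\tau}\ge0$ such that, under $Q$,*
$$\big(X^N(\tau),(L_{r,\tau})_r\big)_{\tau\notin\mathcal E}\ \longrightarrow\ \big(Z(\tau),(\ell_{r,\tau}(Z(\tau)))_r\big)_{\tau\notin\mathcal E}.$$
*Moreover $\int\ell_{r,\tau}\,d\gamma\le1$, and $\mathcal T_{\tau-\sigma}\ell_{r,\sigma}\le\ell_{r,\tau}$ for $\sigma<\tau$.*

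*(b) If all classes are gradual, then $\mathcal E=\emptyset$ and $\ell_{r,\tau}=\ell^{\nu_r}_\tau$ for admissible laws $\nu_r$. Under $P_r$, the process $X^N$ converges to (5) with $\theta\sim\nu_r$, and jointly*
$$P(s\mid y_\tau)\longrightarrow\frac{w_s\,\ell_{s,\tau}(X(\tau))}{\sum_cw_c\,\ell_{c,\tau}(X(\tau))}.$$
*The limit of $\mathrm{TV}(P_{r,\tau},P_{s,\tau})$ is $\frac12\int|\ell_{r,\tau}-\ell_{s,\tau}|\,d\gamma$. It tends to $0$ as $\tau\to\infty$ and to $\mathrm{TV}(\nu_r,\nu_s)$ as $\tau\to-\infty$.*

*(c) In the setting of (b), for any fixed $\tau$, the variable $\ell_{r,\tau}(Z(\tau))$ is log-normal if and only if $\nu_r$ is a point mass.*

*Conversely, for any rates and any admissible $\nu_1,\dots,\nu_R$, there are a reference satisfying (R) and gradual classes whose likelihood ratios converge to $(\ell_\tau^{\nu_r}(Z(\tau)))_{r,\tau}$.*

In the window, the $N$-dimensional dynamics thus reduces to collective variables that carry all the information on the class. Two gradual classes speciate completely there exactly when their order parameters have mutually singular laws. Part (a) also covers abrupt transitions, where mass passes from singular to contiguous at a finite $\tau$.

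The growth of the Kullback–Leibler divergence $D$ limits the rates that can appear.

**Proposition 2.** *Assume (R). Suppose that, for some integer $k\ge1$ and every $r$,*
$$\limsup_ND(P_{r,\tau}\|Q_\tau)=o\big(e^{-2(k+1)\tau}\big)\quad\text{as }\tau\to-\infty.$$
*Then all classes are gradual, and $\theta_i=0$ almost surely under every $\nu_r$ whenever $k_i>k$.*

Both results are proved in Appendix A.

### 3.1 Speciation times at large N

Consider a class with finite eighth moments. Put $\tilde a=a-\mu_r$, let $\tilde a'$ be an independent copy, and let $g$ be an independent standard Gaussian vector. Let $\Gamma_r$ be the smallest constant such that
$$D(\sqrt\lambda\,\tilde a+g\,\|\,g)\le\lambda^2\Gamma_r^2\ \text{ for all }\lambda>0,\qquad E(\tilde a\cdot\tilde a')^8\le\Gamma_r^8 .$$
Since $E(\tilde a\cdot\tilde a')^2=\|C_r\|_F^2$, we always have $\Gamma_r\ge\|C_r\|_F$.

**Proposition 3.** *(i) If $P_r$ is a marginal of a zero-field ferromagnetic Ising model on a finite graph, or a limit of such marginals, then $\Gamma_r\le4\|C_r\|_F$.*

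*(ii) If $Ee^{h\cdot\tilde a}\le e^{h^\top\Sigma h/2}$ for all $h$, then $\Gamma_r\le c\|\Sigma\|_F$ with $c$ universal.*

We measure self-averaging by
$$\varepsilon_r=\lambda_N\|C_r\|_{\rm op}+\lambda_N^2\sup_{\|A\|_F\le1}\mathrm{Var}_{P_r}(\tilde a^\top A\tilde a),$$
and we define
$$v_{rs}(t)=e^{-2t}|\mu_r-\mu_s|^2+\tfrac12e^{-4t}\|C_r-C_s\|_F^2 .$$

**Theorem 4.** *Translate so that $\mu_1=0$ and take $Q=\delta_0$. Assume that $\lambda_N(|\mu_r|^2+\Gamma_r)=O(1)$ for all $r$.*

*(a) All classes are gradual, and coordinates of $\theta$ of rate at least $3$ vanish. The others are the joint limit in law of linear forms $e_i\cdot b$ (rate 1) and quadratic forms $b^\top A_ib/\sqrt2$ (rate 2). Here $|e_i|\to1$, $\|A_i\|_F\to1$ and $\|A_i\|_{\rm op}\to0$.*

*(b) For any fixed $\tau$, all subsequential limits of $L_{r,\tau}$ under $Q$ are log-normal if and only if $\varepsilon_r\to0$. In that case, replacing $P_r$ by $\mathcal N(\mu_r,C_r)$ changes $P_{r,\tau}$ by $o(1)$ in total variation.*

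*(c) If $\varepsilon_r,\varepsilon_s\to0$, then*
$$\mathrm{err}_{rs}(t(\tau))=\Phi\Big(-\tfrac12\sqrt{v_{rs}(t_N+\tau)}\Big)+o(1).$$
*If also $\liminf v_{rs}(t_N)>0$, then $t_{rs}(K)$ is within $o(1)$ of the solution of $v_{rs}(t)=4K^2$.*

A stationary field on $\mathbb Z^d$ is *weakly mixing* if $\sum_{|x|_\infty\le n}|\mathrm{Cov}(F,F_x)|=o(n^d)$ for every square-integrable function $F$ of the field. Here $F_x$ is the translate of $F$ by $x$.

**Corollary 5.** *Let $P_r$ and $P_s$ be the restrictions to $\{1,\dots,n\}^d$ of two weakly mixing stationary real fields, and let $N=n^d$. Assume that both satisfy $Ee^{h\cdot\tilde a}\le e^{c|h|^2}$ for some $c$ and all finitely supported $h$. If their means differ, $t_{rs}(K)$ equals (2) up to $o(1)$. If their means agree and their covariances differ, it equals (3) up to $o(1)$.*

These three results are proved in Appendix B.

## 4 Three simple examples: the role of the hypotheses

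### 4.1 A wide reference

Take $Q=\mathcal N(0,\mathbb I/\lambda_N)$, and let $P_1$ be its translate by a vector of length $\lambda_N^{-1/2}$. Then $\lambda_N\kappa_N=1$, and $\log L_{1,\tau}$ is normal with variance $e^{-2\tau}/(1+e^{-2\tau})$. Parts (b) and (c) of Theorem 1 would force the variance to be $\sum_i\theta_i^2e^{-2k_i\tau}$, which is zero or unbounded. So (R) cannot be weakened to $\lambda_N\kappa_N=O(1)$.

### 4.2 An abrupt transition

Take $Q=\delta_0$, and let $b$ be $\sqrt{2\log N}$ times a uniformly chosen coordinate vector. Then $L_\tau$ is the normalized partition function of the random energy model. It tends to $0$ for $\tau<0$ and to $1$ for $\tau>0$. So the inequality $\mathcal T_{\tau-\sigma}\ell_\sigma\le\ell_\tau$ can be strict.

### 4.3 An ergodic class with a random order parameter

Let $P_1=Q=\mathcal N(0,\mathbb I)$. For $P_2$, draw a uniform sign $\zeta$ and then independent centered Gaussians $a_x$ with variances $1+\zeta(-1)^x/2$. This field is stationary, ergodic and subgaussian, and $v_{12}=0$.

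Take $t_N=\frac14\log N$ and apply expansion (8) below for each value of $\zeta$. This gives
$$L_{2,\tau}\longrightarrow e^{-\vartheta^2/2}\cosh(\vartheta Z),\qquad\vartheta=e^{-2\tau}/\sqrt8,$$
with $Z$ standard normal. The classes speciate in this window through a random order parameter of rate 2, although their Gaussian approximations coincide. Ergodicity alone therefore does not justify the Gaussian approximation.

## 5 Speciation times up to criticality: Ising mixtures in any dimension

Consider the nearest-neighbor Ising model on $\mathbb Z^d$, in the infinite-volume state with free boundary conditions. Fix finite inverse temperatures $0\le\beta_1<\beta_2\le\beta_c$, where $\beta_c=\infty$ if $d=1$. Let $P_r$ be the law at $\beta_r$ of the spins in $\{1,\dots,n\}^d$, and let $N=n^d$. Larger mixtures are handled pair by pair.

**Theorem 6.** *Let $t_N=\frac12\log\|C_2-C_1\|_F$ and $Q=\delta_0$. Both classes are gradual, and $t_{12}(K)=t_N+O(1)$ for every $K>0$.*

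*(a) If $\beta_2<\beta_c$ or $d\ge4$, then*
$$\mathrm{err}_{12}(t(\tau))\to\Phi\big(-e^{-2\tau}/\sqrt8\big),\qquad t_{12}(K)=t_N-\tfrac14\log(8K^2)+o(1).$$
*The difference $t_N-\frac14\log N$ converges, except when $d=4$ and $\beta_2=\beta_c$. In that case it tends to infinity and is at most $\frac14\log\log N+O(1)$.*

*(b) If $d=3$ and $\beta_2=\beta_c$, then $t_N-\frac14\log N\to\infty$ and $t_N\le\frac13\log N+O(1)$. All limits of $L_{2,\tau}$ are log-normal if and only if $\|C_2\|_{\rm op}/\|C_2\|_F\to0$.*

*(c) If $d=2$ and $\beta_2=\beta_c$, then $t_N=\frac7{16}\log N+O(1)$. In the window centered at $\frac7{16}\log N$, likelihood ratios and attributions converge along the full sequence to those of the graded model with all rates equal to $1$ and*
$$\nu_1=\delta_0,\qquad\nu_2=\text{law of }(\mathsf M(f_j))_{j\ge1}.$$
*Here $\mathsf M$ is the continuum magnetization field of [24], and $(f_j)$ is an orthonormal basis of $L^2((0,1)^2)$ made of smooth compactly supported functions. The limit of $L_{2,\tau}$ is not log-normal for any $\tau$.*

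The proof is in Appendix C. The chains studied in [1] are the case $d=1$ of (a).

## 6 Conclusions

Relative to a Poincaré reference, the limits of gradual speciation transitions are exactly the graded models (5). The Gaussian theory of [1] describes deterministic order parameters of rates 1 and 2. It holds without any rate of mixing, and even at the Ising critical point for $d\ge4$, but it fails for the critical planar model.

Some questions remain. We have not decided which alternative in Theorem 6(b) holds. Theorem 1 does not compare two classes while both are singular with respect to the reference. Finally, our statements concern the law of the free-entropy difference and the misattribution probability. We do not claim convergence of the moments of that difference.

## Appendix A. Reduction to a graded model

### A.1 Gaussian polynomials

Give $\mathbb R^N$ the standard Gaussian measure. For a symmetric $k$-tensor $A$, let $I_k(A)$ be the corresponding element of the $k$-th Wiener chaos, so that $\|I_k(A)\|_2^2=k!\|A\|_F^2$. The semigroup $T_h$ of $z$ multiplies it by $e^{-kh}$. We use three standard facts [15].

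- *Hypercontractivity.* For polynomials of degree at most $J$, $\|FG\|_2\le3^J\|F\|_2\|G\|_2$.
- *Product formula.* $I_j(B)I_{k-j}(B')$ equals $I_k(B\tilde\otimes B')$ plus chaoses of lower order, where $\tilde\otimes$ is the symmetrized product.
- *The theorems of Nualart–Peccati and Peccati–Tudor.* A vector of chaoses of fixed orders with convergent covariance is asymptotically normal if, for each kernel $A$ of order $k$, the contractions $A\otimes_jA$ with $0<j<k$ tend to zero.

A *chaos sequence* is an $L^2$-bounded sequence $I_k(A^N)$ with $k\ge1$ fixed. Call it *primitive* if, for $0<j<k$, the operator norm of $A^N$ as an $N^j\times N^{k-j}$ matrix tends to zero. Its contractions then tend to zero, because $\|MM^\top\|_F\le\|M\|_{\rm op}\|M\|_F$.

Consequently, primitive sequences $G_i$ of orders $k_i$ with $\langle G_i,G_j\rangle\to\delta_{ij}$ satisfy
$$(G_i(z_\tau))_{i,\tau}\longrightarrow(Z_i(\tau))_{i,\tau}. \tag{6}$$

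**Lemma A.1** (see [8–11]). *Given countably many chaos sequences $F_\alpha$, there are a subsequence and a countable asymptotically orthonormal family $G=(G_i)$ of primitive sequences with the following property. For all $\alpha$ and $\eta>0$, some polynomial $p$ in finitely many variables satisfies $\limsup\|F_\alpha-p(G)\|_2\le\eta$. The family can be chosen to contain any given countable asymptotically orthonormal family of primitive sequences.*

*Proof.* Fix a free ultrafilter $\mathcal U$. Chaos sequences of order $k$, with inner product $\lim_{\mathcal U}\langle\cdot,\cdot\rangle$ and modulo null sequences, form a Hilbert space $\mathcal W_k$. Let $\mathcal D_k$ be the closed span of the sequences $I_k(B\tilde\otimes B')$, with $B,B'$ bounded and of positive orders.

Taking for $B,B'$ the top singular vectors of $A^N$, we see that $\mathcal D_k^\perp$ consists exactly of the sequences that are primitive along $\mathcal U$.

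We claim that each element of $\mathcal W_k$ is a limit of polynomials in such primitive sequences, of degree at most $k$ on $\mathbb R^N$. This is clear on $\mathcal D_k^\perp$. By the product formula, a generator of $\mathcal D_k$ equals $I_j(B)I_{k-j}(B')$ minus chaos sequences of lower order and a bounded constant. Induction on $k$ and hypercontractivity prove the claim.

Only countably many primitive sequences are needed to approximate all the $F_\alpha$. Add the given family. In each order, extend the given family to an orthonormal basis of the closed span of all these sequences. By hypercontractivity, polynomials in this basis still approximate each $F_\alpha$.

The conclusions now amount to countably many limits along $\mathcal U$, so they hold along a subsequence. ∎

### A.2 Removing the reference

The next lemma shows that, under $Q$, conditioning on $y_\tau$ acts like the Gaussian semigroup.

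**Lemma A.2.** *Assume (R), work under $Q$, and fix $\sigma<\tau$.*

*(i) For polynomials $p=p^N$ of degree at most $J$ with $\|p\|_2=O(1)$, there are polynomials $\hat p$ of degree at most $J$ with $\|\hat p(y_\tau)-p(z_\tau)\|_2\to0$.*

*(ii) Let $f=f^N$ satisfy $|f|\le M$, and put $\bar f(z)=E_bf(e^{-\sigma}b+z)$. Then*
$$\big\|E[f(y_\sigma)\mid y_\tau]-T_{\tau-\sigma}\bar f(z_\tau)\big\|_2\to0 .$$

*Proof.* (i) The vector $e^{-\tau}b$ has Poincaré constant $\delta=e^{-2\tau}\lambda_N\kappa_N\to0$, and hence has all moments. The linear map $q\mapsto E_b\,q(\cdot+e^{-\tau}b)$ preserves top-degree terms. It is therefore invertible on polynomials of degree at most $J$. Let $\hat p$ be the preimage of $p$.

Then $E_b\nabla^j\hat p(y_\tau)=\nabla^jp(z_\tau)$ for all $j$. Put $\alpha_j=E\|\nabla^j\hat p(y_\tau)\|_F^2$. The Poincaré inequality in $b$, applied entry by entry, gives
$$\alpha_j\le E\|\nabla^jp(z_\tau)\|_F^2+\delta\alpha_{j+1}\le J^j\|p\|_2^2+\delta\alpha_{j+1}.$$
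Since $\alpha_{J+1}=0$, we get $\alpha_1=O(1)$. One more application gives $\|\hat p(y_\tau)-p(z_\tau)\|_2^2\le\delta\alpha_1\to0$.

(ii) Let $\rho=e^{-(\tau-\sigma)}$. By reversibility of $z$,
$$U:=E[f(y_\sigma)\mid b,z_\tau]=E_gf\big(e^{-\sigma}b+\rho z_\tau+\sqrt{1-\rho^2}\,g\big).$$
This is Lipschitz in $b$ with constant $Me^{-\sigma}/\sqrt{1-\rho^2}$. Its average over $b$ is $V=T_{\tau-\sigma}\bar f(z_\tau)$. By (R), $\|U-V\|_2\to0$.

The variable $V$ is within $M\rho^J$ in $L^2$ of a polynomial in $z_\tau$ of degree at most $J$ and norm at most $M$. Since $J$ is arbitrary, (i) shows that $\|V-E[V\mid y_\tau]\|_2\to0$. Finally, $E[f(y_\sigma)\mid y_\tau]=E[U\mid y_\tau]$. ∎

### A.3 Proof of Theorem 1

**Part (a).** All classes evolve by the same Markov kernel, so under $Q$ we have $L_{r,\tau}=E[L_{r,\sigma}\mid y_\tau]$ for $\sigma<\tau$. Pass to a subsequence along which
$$m_r(\sigma,M)=\lim_NE[L_{r,\sigma}\wedge M]$$
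exists for all rational $\sigma$ and positive integers $M$. Put $m_r(\sigma)=\sup_Mm_r(\sigma,M)\le1$. By Jensen's inequality, $m_r$ is nondecreasing. Let $\mathcal E$ be the set of real $\tau$ at which the left and right limits of some $m_r$ differ.

For each such $r,\sigma,M$, view $f=L_{r,\sigma}\wedge M$ as a function on $\mathbb R^N$. Apply Lemma A.1 to the chaos components of all the resulting $\bar f$, and define $X_i^N(\tau)=\hat G_i(y_\tau)$ by Lemma A.2(i). By (6), $X^N\to Z$ under $Q$.

Fix $r$ and $\tau\notin\mathcal E$. Take rationals $\sigma<\tau<\sigma'$ and set $W=E[L_{r,\sigma}\wedge M\mid y_\tau]$. By Lemmas A.2(ii) and A.1, $W$ is approximated in $L^2$, to any accuracy as $N\to\infty$, by fixed polynomials in $G(z_\tau)$.

Also $W\le L_{r,\tau}\wedge M$. For $M'\ge M$ this gives
$$E\big[|L_{r,\tau}-W|\wedge1\big]\le E[L_{r,\tau}\wedge M']-EW+\frac1{M'}\le E[L_{r,\sigma'}\wedge M']-E[L_{r,\sigma}\wedge M]+\frac1{M'} .$$
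The limit superior of the left side is thus at most $m_r(\sigma')-m_r(\sigma,M)$. Since $\tau\notin\mathcal E$, this can be made arbitrarily small. Hence there are polynomials $p_j$ with
$$\limsup_NE\big[|L_{r,\tau}-p_j(G(z_\tau))|\wedge1\big]\le1/j .$$
By (6), the sequence $p_j$ is Cauchy in $\gamma$-probability. Call its limit $\ell_{r,\tau}$. The last display and (6) give the joint convergence, and Fatou's lemma gives $\int\ell_{r,\tau}\,d\gamma\le1$.

Let $\varphi\ge0$ be a bounded continuous function of finitely many coordinates. Since $X^N(\tau)$ is a function of $y_\tau$, Jensen's inequality gives, for $\sigma<\tau$ outside $\mathcal E$,
$$E\big[(L_{r,\sigma}\wedge M)\,\varphi(X^N(\tau))\big]\le E\big[(L_{r,\tau}\wedge M)\,\varphi(X^N(\tau))\big].$$
Let $N\to\infty$ and then $M\to\infty$. Reversibility of $Z$ yields $\mathcal T_{\tau-\sigma}\ell_{r,\sigma}\le\ell_{r,\tau}$.

We note for later use that some of the $G_i$ may be prescribed, as in Lemma A.1. Also, $X_i^N(\tau)=G_i(y_\tau)$ when $Q=\delta_0$.

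**Part (b).** Uniform integrability gives $m_r\equiv1$ and $\int\ell_{r,\tau}\,d\gamma=1$. Hence $\mathcal E=\emptyset$ and $\mathcal T_{\tau-\sigma}\ell_{r,\sigma}=\ell_{r,\tau}$.

Draw $\xi^\sigma$ from $\ell_{r,\sigma}\gamma$ and put $\theta^\sigma_i=e^{k_i\sigma}\xi_i^\sigma$. For $\tau>\sigma$ and an independent $g\sim\gamma$, the vector
$$\Big(e^{-k_i\tau}\theta_i^\sigma+\sqrt{1-e^{-2k_i(\tau-\sigma)}}\,g_i\Big)_{i\in I}$$
has law $\ell_{r,\tau}\gamma$. Taking $\tau=0$ shows that $\theta^\sigma$ is tight in $\mathbb R^I$ as $\sigma\to-\infty$. Any limit point $\nu_r$ satisfies $\ell^{\nu_r}_\tau=\ell_{r,\tau}$ for all $\tau$.

For $\tau_1<\dots<\tau_j$, the law of $(y_{\tau_1},\dots,y_{\tau_j})$ under $P_r$ has density $L_{r,\tau_1}$ with respect to its law under $Q$. By uniform integrability, the limit under $P_r$ is the limit in (a) weighted by $\ell_{r,\tau_1}(Z(\tau_1))$. Under this weight, $Z$ has the initial law and the transitions of (5). Since $\ell_{r,\tau}(X(\tau))>0$ almost surely, the attributions converge.

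Total variation converges by uniform integrability. Its limit vanishes as $\tau\to\infty$, because $\mathcal T_h\ell_{r,0}\to1$ in $L^1(\gamma)$. It is at most $\mathrm{TV}(\nu_r,\nu_s)$ by data processing. As $\tau\to-\infty$ we have $(e^{k_i\tau}X_i(\tau))_i\to\theta$ in law, and lower semicontinuity gives the reverse inequality.

**Part (c).** Put $\vartheta_i=e^{-k_i\tau}\theta_i$ and $\ell=\ell_{r,\tau}$. If $\theta$ is deterministic, the Cameron–Martin theorem gives $|\vartheta|<\infty$ and $\log\ell=\vartheta\cdot Z(\tau)-|\vartheta|^2/2$.

Conversely, let $\ell$ be log-normal. Since its mean is one, $\int\ell^p\,d\gamma=e^{v\binom p2}$ for some $v\ge0$. Condition $\ell$ on a finite set $F$ of coordinates. Gaussian integration and Jensen's inequality give, for independent copies $\vartheta^1,\dots,\vartheta^p$,
$$E\exp\sum_{j<j'}\vartheta_F^j\cdot\vartheta_F^{j'}\le e^{v\binom p2}.$$

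Suppose the support of $\vartheta_F$ contains a point of squared norm greater than $v$. Restricting all copies to a small neighborhood of it bounds the left side below by $\pi^pe^{(v+\eta)\binom p2}$, for some $\pi,\eta>0$. This is impossible for large $p$. Hence $|\vartheta|^2\le v$ almost surely.

Letting $F\uparrow I$, martingale and dominated convergence give $Ee^{\vartheta^1\cdot\vartheta^2}=\int\ell^2d\gamma=e^v$. Thus $\vartheta^1\cdot\vartheta^2=v$ almost surely, which forces $\vartheta^1=\vartheta^2$. So $\nu_r$ is a point mass.

**The converse.** Models with finite $I$ and finitely supported $\nu_r$ approximate any admissible $\ell^{\nu_r}_\tau$ in $L^1(\gamma)$, uniformly for $\tau$ bounded below. This follows from martingale convergence, continuity of Gaussian convolution, and contractivity of $\mathcal T_h$. By a diagonal argument it suffices to realize these finite models.

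Hold $\lambda_N=\lambda$ fixed for the moment, and let $Q$ be standard Gaussian on $\mathbb R^{I\times\{1,\dots,n\}}$. Let $h_k$ be the normalized Hermite polynomial. Let $h_{k,n}$ be centered functions, bounded by $n^{1/4}$, that converge to $h_k$ in $L^2$.

For class $r$, draw $\theta\sim\nu_r$. Then draw independent $a_{ij}$ with density $1+\theta_i\lambda^{-k_i/2}n^{-1/2}h_{k_i,n}$ relative to $\mathcal N(0,1)$. Given $\theta$, the likelihood ratio at time $t$ is
$$\prod_{i,j}\Big(1+\theta_i\lambda^{-k_i/2}n^{-1/2}\,T_th_{k_i,n}(x_{t,ij})\Big)=\exp\Big(\sum_i\big(c_iU_i(t)-c_i^2/2\big)+o_Q(1)\Big),$$
by a second-order expansion of the logarithm. Here $c_i=\theta_i(e^{-t}/\sqrt\lambda)^{k_i}$ and $U_i(t)=n^{-1/2}\sum_jh_{k_i}(x_{t,ij})$.

By the central limit theorem, $U\to Z$ as $n\to\infty$. As $\lambda\to0$, we have $e^{-t(\tau)}/\sqrt\lambda\to e^{-\tau}$. These approximations are locally uniform in the times. Average over $\theta$, let $\lambda\to0$ slowly with $n$, and pad with independent Gaussian coordinates to reach every $N$. Condition (R) holds with $\kappa_N=1$. The limiting likelihood ratios have mean one, so the classes are gradual. ∎

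### A.4 Proof of Proposition 2

Let $\bar D(\tau)$ be the limit superior in the statement. By data processing it is finite for all $\tau$. The entropy inequality
$$P_{r,\tau}(B)\log\frac1{Q_\tau(B)}\le D(P_{r,\tau}\|Q_\tau)+\log2$$
gives contiguity. Apply it to $B=\{|X_i^N(\tau)|>\eta e^{-k_i\tau}\}$ and use Theorem 1(b):
$$\Pr\big(|\theta_i+e^{k_i\tau}Z_i(\tau)|>\eta\big)\le2\eta^{-2}e^{2k_i\tau}\big(\bar D(\tau)+\log2\big).$$
If $k_i>k$, the right side vanishes as $\tau\to-\infty$. Since $\eta>0$ is arbitrary, $\theta_i=0$. ∎

## Appendix B. Validity of the Gaussian approximation

### B.1 Proof of Proposition 3

Take $a$ centered and write $\mathcal D(\lambda)=D(\sqrt\lambda a+g\|g)$.

(i) The I-MMSE identities [18] give $\mathcal D(0)=\mathcal D'(0)=0$ and
$$\mathcal D''(\lambda)=\tfrac12E\big\|\mathrm{Cov}(a\mid\sqrt\lambda a+g)\big\|_F^2 .$$
The posterior is the same Ising model in an external field. In any field, truncated two-point functions are nonnegative by FKG and at most their zero-field values by [16]. Hence $\mathcal D(\lambda)\le\lambda^2\|C_r\|_F^2/4$.

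By the Griffiths and Newman inequalities [19], each eight-point function lies between zero and its Wick sum over $105$ pairings. Therefore
$$E(a\cdot a')^8=\|Ea^{\otimes8}\|_F^2\le105^2\|C_r\|_F^8\le(4\|C_r\|_F)^8 .$$
Both bounds pass to limits.

(ii) Suppose $|u|\,\|\Sigma\|_{\rm op}\le1/2$. Two uses of the hypothesis give
$$Ee^{ua\cdot a'}\le Ee^{u^2a^\top\Sigma a/2}=Ee^{ua\cdot\Sigma^{1/2}g}\le\det(\mathbb I-u^2\Sigma^2)^{-1/2}\le e^{u^2\|\Sigma\|_F^2}. \tag{7}$$
Taking $u=\pm1/(2\|\Sigma\|_F)$ bounds the eighth moment.

Let $y=\sqrt\lambda a+g$, and let $\Pi$ project on the eigenvalues of $\Sigma$ larger than $1/(2\lambda)$. We use the chain rule, revealing $\Pi^\perp y$ first. By the inequality $D\le\log(1+\chi^2)$ and (7), the first term is at most
$$\log Ee^{\lambda\Pi^\perp a\cdot\Pi^\perp a'}\le\lambda^2\|\Sigma\|_F^2 .$$
By convexity, the conditional term is at most
$$\tfrac\lambda2E|\Pi a|^2\le\tfrac\lambda2\mathrm{Tr}(\Pi\Sigma)\le\lambda^2\|\Sigma\|_F^2.\qquad∎$$

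### B.2 Proof of Theorem 4

Under $P_r$, write $b=\bar b+\tilde b$ with $\bar b=Eb$, and put $\hat C=\lambda_NC_r$. For $j\le8$ we have $\|E\tilde b^{\otimes j}\|_F^2=E(\tilde b\cdot\tilde b')^j=O(1)$. Hence $|\bar b|$ and $\|\hat C\|_F$ are bounded. By Cauchy–Schwarz, the fourth moments of $e\cdot\tilde b$ and $\tilde b^\top A\tilde b$ are also bounded, uniformly over $|e|\le1$ and $\|A\|_F\le1$.

**Part (a).** Splitting off the mean gives
$$D(P_{r,\tau}\|Q_\tau)\le\tfrac12e^{-2\tau}|\bar b|^2+e^{-4\tau}\lambda_N^2\Gamma_r^2 .$$
So Proposition 2 applies with $k=2$.

The $G_i$ of orders 1 and 2 have the forms $e_i\cdot y$ and $(y^\top A_iy-\mathrm{Tr}A_i)/\sqrt2$, with $A_i$ symmetric and with the stated norms. Let $\theta_i^N$ be $e_i\cdot b$ or $b^\top A_ib/\sqrt2$ accordingly. Then $X_i^N(0)=\theta_i^N+G_i(z_0)$, apart from a cross term $\sqrt2\,b^\top A_iz_0$ in order 2. This term vanishes in $L^2$, because
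$$E|A_ib|^2\le\|A_i\|_{\rm op}^2|\bar b|^2+\|A_i\|_{\rm op}\|A_i\|_F\|\hat C\|_F\to0 .$$
The vectors $\theta^N$ and $G(z_0)$ are independent. Dividing characteristic functions shows that $\theta^N$ converges to the corresponding marginal of $\nu_r$.

**Part (b).** If $\|A\|_{\rm op}\to0$, then $|A\bar b|\to0$, so $b^\top Ab-\tilde b^\top A\tilde b\to0$ in $L^2$.

Suppose $\varepsilon_r\to0$. Then every $\theta_i^N$ has vanishing variance. So $\nu_r$ is the point mass with coordinates $\lim e_i\cdot\bar b$ and $\lim\mathrm{Tr}(A_i\hat C)/\sqrt2$, and the limit is log-normal.

Now add $\mathcal N(\mu_r,C_r)$ as an extra class. It satisfies the hypothesis of the theorem by Proposition 3(ii). Its $\varepsilon$ is at most $\|\hat C\|_{\rm op}+2\|\hat C\|_{\rm op}^2\to0$, so it has the same order parameter. By Theorem 1(b), the total variation distance tends to zero along a further subsequence of any subsequence. It therefore tends to zero.

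Suppose instead that $\varepsilon_r$ stays bounded below along a subsequence. Passing to a further subsequence, there are two cases.

- *$\|\hat C\|_{\rm op}$ is bounded below.* Prescribe $G_1=e\cdot y$, with $e$ a top unit eigenvector of $\hat C$.
- *$\eta_N:=\|\hat C\|_{\rm op}^{1/2}\to0$.* Then $\mathrm{Var}(\tilde b^\top A\tilde b)$ is bounded below for some symmetric $A$ with $\|A\|_F\le1$. Write $A=A'+A''$, where $A'$ carries the eigenvalues of modulus above $\eta_N$. The trace norm of $A'$ is at most $1/\eta_N$, so $E|\tilde b^\top A'\tilde b|\le\eta_N$. By the fourth-moment bound, this term vanishes in $L^2$. Hence $\mathrm{Var}(\tilde b^\top A''\tilde b)$ and $\|A''\|_F$ are bounded below. Prescribe the primitive sequence $G_1$ of order 2 with $A_1=A''/\|A''\|_F$.

In both cases $\theta_1$ is a limit in law of variables with bounded fourth moments and variance bounded below. So $\nu_r$ is not a point mass, and by Theorem 1(c) the limit is not log-normal.

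**Part (c).** By (b) we may take both classes Gaussian. Expand the density of $\mathcal N(e^{-\tau}\bar b,\mathbb I+e^{-2\tau}\hat C)$, using $\|\hat C\|_{\rm op}\to0$ and the boundedness of $|\bar b|$ and $\|\hat C\|_F$:
$$\log L_{r,\tau}=Y_r-\tfrac12\mathrm{Var}_QY_r+o_Q(1),\qquad Y_r=e^{-\tau}\bar b\cdot y_\tau+\tfrac12e^{-2\tau}\big(y_\tau^\top\hat Cy_\tau-\mathrm{Tr}\,\hat C\big). \tag{8}$$
Along subsequences where its covariance converges, the pair $(Y_r,Y_s)$ is asymptotically normal by Section A.1. Moreover $\mathrm{Var}_Q(Y_r-Y_s)=v_{rs}(t_N+\tau)=:v$.

By Le Cam's third lemma, $\log(L_{r,\tau}/L_{s,\tau})$ is asymptotically $\mathcal N(v/2,v)$ under $P_r$ and $\mathcal N(-v/2,v)$ under $P_s$. This gives the error formula. The claim on $t_{rs}(K)$ follows because the error is monotone and every subsequential limit of $v_{rs}(t_N+\tau)$ decreases strictly from $\infty$ to $0$. ∎

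### B.3 Proof of Corollary 5

Proposition 3(ii) gives $\Gamma_r=O(\sqrt N)$, and the hypothesis gives $\|C_r\|_{\rm op}=O(1)$.

If the means differ, take $\lambda_N=1/N$. Then $\varepsilon_r\le\lambda_N\Gamma_r+\lambda_N^2\Gamma_r^2\to0$, and Theorem 4(c) gives (2).

If the means agree, take $\lambda_N=N^{-1/2}$. By stationarity, $C_{rs}$ converges to a positive finite limit. Formula (3) follows from Theorem 4(c) once we show, for each field,
$$\sup_{\|A\|_F\le1}\mathrm{Var}(\tilde a^\top A\tilde a)=o(N).$$

Normalize the field so that it is centered and $Ee^{h\cdot a}\le e^{|h|^2/2}$, and call its covariance $C$. The fourth moments of $a^\top Aa$ are $O(N^2)$, so it suffices to bound the centered $L^1$ norm by $o(\sqrt N)$. By duality, this follows from
$$\sup_{|\xi|\le1}\big\|E[\xi(aa^\top-C)]\big\|_F^2=o(N), \tag{9}$$
where $\xi$ ranges over functions of the field.

*Far entries.* Let $B$ be a cube of side $l$, with $m=l^d$ sites. Put
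$$\delta(l,H)=\sup_{|\xi|\le1}\frac1m\sum_{x\in B}\ \sum_{x':\,\mathrm{dist}(x',B)>H}\big(E[\xi a_xa_{x'}]\big)^2 .$$
We claim that $\lim_{H\to\infty}\delta(l,H)\le c\,m^{-1/2}$.

Suppose the limit exceeds $\delta$. We can then choose, one after another, variables $\xi_1,\dots,\xi_m$ and disjoint finite sets $F_1,\dots,F_m$ such that $V_j=E[\xi_ja_Ba_{F_j}^\top]$ satisfies $\|V_j\|_F^2\ge\delta m$. By Cauchy–Schwarz, $\|V_j\|_{\rm op}\le1$. Moreover
$$\delta m^2\le\sum_jE\big[\xi_j\,a_B^\top V_ja_{F_j}\big]\le E\Big[|a_B|\max_{\zeta\in\{\pm1\}^m}\Big|\sum_j\zeta_jV_ja_{F_j}\Big|\Big].$$
For fixed $\zeta$ and a unit vector $e$, the variable $e\cdot\sum_j\zeta_jV_ja_{F_j}$ is subgaussian with variance proxy $m$, because the $F_j$ are disjoint. Take a union bound over $\zeta$ and over a $1/2$-net of at most $5^m$ unit vectors. The maximum then has $L^2$ norm at most $cm$. Since $E|a_B|^2\le m$, we get $\delta m^2\le cm^{3/2}$, which proves the claim.

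*Near entries.* For a fixed offset $h$, the entries $(x,x+h)$ contribute to (9) at most the operator norm of the covariance matrix of $(a_xa_{x+h})_x$. By weak mixing, this is at most
$$\sum_{|x|_\infty\le n}\big|\mathrm{Cov}(a_0a_h,a_xa_{x+h})\big|=o(N).$$

Now cover the box by cubes of side $l$. Only finitely many offsets are near. The far entries equal $E[(\xi-E\xi)a_xa_{x'}]$, with $|\xi-E\xi|\le2$. So the left side of (9) is at most $o(N)+4(n+l)^d\delta(l,H)$. Let $n\to\infty$, then $H\to\infty$, then $l\to\infty$. ∎

## Appendix C. Ising mixtures: proof of Theorem 6

Write $S_\beta(x)=\langle a_0a_x\rangle_\beta$ and $\chi_n=\sum_{|x|_\infty\le n}S_{\beta_2}(x)$, so that $\|C_2\|_{\rm op}\le\chi_n$. We use the following known facts.

1. $S_\beta(x)\ge0$ is nondecreasing in $\beta$, strictly so for nearest neighbors (Griffiths). It is summable for $\beta<\beta_c$ [20].
2. By Griffiths and [19], $0\le\mathrm{Cov}(a_ia_j,a_ka_l)\le C_{ik}C_{jl}+C_{il}C_{jk}$.
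3. For $d\ge3$, the infrared bound gives $S_{\beta_c}(x)\le c|x|^{2-d}$. For $d=3,4$, one has $\sum_xS_{\beta_c}(x)^2=\infty$ [21, (1.6) and Theorem 1.8].
4. For $d\ge3$, $\beta_2=\beta_c$ and $1\le l\le n$, one has $\chi_n/n^2\le c\chi_l/l^2$ [22, Theorem 5.6].
5. For $d=2$, $S_{\beta_c}(x)\sim c|x|^{-1/4}$ [23]. At $\beta_c$, the step function equal to $n^{1/8}a_x$ on the cell of side $1/n$ at $x/n$ converges in law, as a distribution, to $\mathsf M$ [24, Theorem 1.2].

### C.1 Scales and Gaussian cases

By fact 1, $\|C_1\|_{\rm op}=O(1)$, $\|C_1\|_F=O(\sqrt N)$ and $\|C_2-C_1\|_F\ge c\sqrt N$. With $\lambda_N=1/\|C_2-C_1\|_F$, both $\lambda_N\|C_r\|_F$ are therefore bounded. By Proposition 3(i), Theorem 4 applies.

Fact 2, applied to the entrywise absolute value of $A$, gives $\mathrm{Var}(a^\top Aa)\le2\|C_r\|_{\rm op}^2\|A\|_F^2$. Hence $\varepsilon_1\to0$, and $\varepsilon_2\to0$ if and only if $\|C_2\|_{\rm op}/\|C_2\|_F\to0$.

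This ratio tends to zero in three cases:

- for $\beta_2<\beta_c$, by fact 1;
- for $d\ge5$, because $\chi_n=O(n^2)=o(\sqrt N)$;
- for $d=4$ at $\beta_c$, because $\chi_n=O(\sqrt N)$ while $\|C_2\|_F^2/N\to\infty$.

In these cases Theorem 4(c) applies with $v_{12}(t_N+\tau)=e^{-4\tau}/2$, which gives the formulas in (a). Theorem 4(b) gives the criterion in (b).

The estimates on $t_N$ in (a), (b) and (c) follow by inserting facts 1, 3 and 5 in
$$e^{4t_N}=\sum_{|x|_\infty<n}\big(S_{\beta_2}(x)-S_{\beta_1}(x)\big)^2\prod_{j=1}^d(n-|x_j|).$$

### C.2 Location of the transition for d = 2, 3

Let $\beta_2=\beta_c$. Since $D(P_{r,\tau}\|Q_\tau)\le ce^{-4\tau}$, Pinsker's inequality gives $t_{12}(K)\le t_N+O(1)$.

For the lower bound it suffices to consider subsequences along which $\lambda_N\|C_2\|_{\rm op}$ converges. If the limit is zero, Theorem 4(c) applies. Otherwise $\lambda_N\chi_n$ is bounded below, and we construct a test.

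Fix an integer $q$ and place $q^d$ disjoint cubes $B$ of side $l=\lfloor n/q\rfloor$ in the box. Put $e_B=l^{-d/2}\mathbf 1_B$ and $Y=\sum_B(e_B\cdot b)^2$. Let $\alpha=2$ if $d=3$ and $\alpha=7/4$ if $d=2$. Facts 4 and 5 give
$$\rho:=e_B^\top C_2e_B\ge2^{-d}\chi_{\lfloor l/2\rfloor}\ge c\,q^{-\alpha}\chi_n .$$
Under $P_2$, the mean $EY=\lambda_Nq^d\rho$ is therefore bounded below.

The positive semidefinite matrix $(e_B^\top C_2e_{B'})_{B,B'}$ has trace $q^d\rho$ and operator norm at most $\chi_n$. By fact 2, $\mathrm{Var}\,Y\le2\lambda_N^2q^d\rho\chi_n$. Chebyshev's inequality gives
$$P_2\big(Y\le EY/2\big)\le\frac{8\chi_n}{q^d\rho}\le c'q^{\alpha-d}.$$

The vector $(e_B\cdot y_\tau)_B$ is standard Gaussian in $\mathbb R^{q^d}$ under $Q$. Under $P_2$ it is shifted by an independent vector of length $e^{-\tau}\sqrt Y$. Thresholding its norm gives
$$\lim_{\tau\to-\infty}\liminf_N\mathrm{TV}(P_{2,\tau},Q_\tau)\ge1-c'q^{\alpha-d}.$$
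Since $\alpha<d$ and $q$ is arbitrary, the left side equals $1$.

Finally $\lambda_N\|C_1\|_F\to0$, so Proposition 3(i) and Pinsker's inequality give $\mathrm{TV}(P_{1,\tau},Q_\tau)\to0$. Hence $t_{12}(K)\ge t_N-O(1)$.

### C.3 The planar limit

Take $\lambda_N=n^{-7/4}$. Identify $\mathbb R^N$ isometrically with step functions in $L^2((0,1)^2)$, sending each coordinate vector to $n$ times the indicator of its cell. Under $P_2$, the vector $b$ becomes the step function of fact 5.

Its covariance $\hat C$ has kernel $n^{1/4}S_{\beta_c}(x-x')$ on the cells of $x$ and $x'$. By dominated convergence, $\hat C$ converges in Hilbert–Schmidt norm to the operator with kernel $c|u-u'|^{-1/4}$.

Prescribe among the $G_i$ the linear forms given by the projections of the $f_j$ on step functions. By Theorem 4(a) and fact 5, the corresponding coordinates of $\theta$ have the law of $(\mathsf M(f_j))_j$. All other coordinates vanish:

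- Any other $e_i$ is asymptotically orthogonal to every $f_j$, so it tends weakly to zero. By compactness of the limiting operator, $E(e_i\cdot b)^2=e_i^\top\hat Ce_i\to0$.
- In rate 2, let $|A_i|=(A_i^2)^{1/2}$. Then $E|b^\top A_ib|\le\mathrm{Tr}(|A_i|\hat C)$. This tends to zero, because $\|A_i\|_{\rm op}\to0$, $\|A_i\|_F$ is bounded, and $\hat C$ is uniformly approximated in Hilbert–Schmidt norm by operators of bounded rank.
- Higher rates vanish by Theorem 4(a).

Since $\mathrm{TV}(P_{1,\tau},Q_\tau)\to0$, we have $\nu_1=\delta_0$. Coordinates that vanish under both laws do not enter the likelihood ratios. The limit is therefore the same along every subsequence, and the full sequence converges.

As $\mathsf M$ is not deterministic, $\nu_2$ is not a point mass. By Theorem 1(c), the limit of $L_{2,\tau}$ is not log-normal. ∎
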